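# A One-Induction Analysis of Example-Selection for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast SGD converges depends on the order in which it visits its examples. Lu, Meng and De Sa captured this dependence with a condition on averages of consecutive example gradients, from which they derived rates for smooth non-convex and Polyak-Łojasiewicz objectives. Their proof and its closest successors bound the drift of the iterates over a phase, and then convert this into a bound on the gradient error. We show that the drift needs no estimate of its own: the accumulated gradient error controls itself, through an induction whose step amounts to $\frac13+\frac16=\frac12$. Both convergence theorems follow in a few lines, with the original assumptions and step sizes. The constants 48 and 12 in the iteration counts improve to 16 and 8.

## 1 Introduction

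Given an objective $f:\mathbb R^d\to\mathbb R$, a starting point $w_0$ and a sequence of examples $x_0,x_1,\dots$, stochastic gradient descent (SGD) with step size $\alpha>0$ computes

$$w_{t+1}=w_t-\alpha\nabla f(w_t;x_t).\tag{1}$$

The examples might be sampled independently, shuffled, or generated by a Markov chain or a low-discrepancy sequence. Lu et al. (2022a) treat these schemes together. They assume that the average of $m$ consecutive example gradients, all evaluated at the first iterate of the window, has squared error $\mathcal O(m^{-\gamma})$. Their main result is that SGD then finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2-2/\gamma})$ steps, with a faster rate under the Polyak-Łojasiewicz (PL) condition.

The difficulty is that the assumption concerns gradients at one fixed point, while SGD evaluates them along a moving trajectory. The usual remedy is a separate bound on how far the trajectory drifts. Our proof rests on the following observation: *the drift is an exact gradient step plus the accumulated gradient error, so a bound on the error at earlier times is all that is needed to bound it at the next time.* We make three contributions.

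- We prove by one induction that a phase of SGD starting at a large gradient is a gradient descent step with relative error at most $\frac12$ (Section 3 and Appendix A.1).
- We deduce Theorems 1 and 2 of Lu et al. (2022a) at full strength, with smaller constants. The only outside fact used is the quadratic upper bound for smooth functions (Section 3 and Appendix A.2).
- We identify the steps of the earlier proofs that this argument removes (Section 4).

## 2 Related Work

**Example ordering.** Mishchenko et al. (2020) and Nguyen et al. (2021) analyze shuffled SGD for non-convex objectives through the sum of squared drifts within an epoch. Lu et al. (2022a) and, concurrently, Mohtashami et al. (2022) use this method under conditions on partial sums of gradient errors. Lu et al. (2022b) and Li et al. (2025) work with the maximum drift for permutation-based orders. Theirs is the simplest earlier approach we know, and the closest to ours. Koloskova et al. (2024) treat arbitrary orders using phases of length $\Theta(1/(\alpha L))$, under a condition that is uniform over all points. Li (2026) compares reshuffled SGD with the iterates obtained by freezing the gradients at the start of the epoch.

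**Gradient methods with errors.** Several ingredients of our proof are classical. Gradient descent with relative error is treated by Polyak (1987). Solodov (1998) and Bertsekas & Tsitsiklis (2000) view a cycle of incremental updates as one perturbed gradient step, which makes progress while the gradient is large. Bounding the deviation from a reference path over a time window by a Grönwall argument is standard in stochastic approximation (Borkar, 2008), and our induction is an argument of this kind. Qiu et al. (2024) give a recent time-window analysis. The passage from descent to a linear rate under the PL condition is also standard (Karimi et al., 2016). What we add is a choice of induction hypothesis that makes a single estimate sufficient.

## 3 Accumulated Gradient Errors and SGD Convergence

We keep the setting of Lu et al. (2022a). The objective $f$ is differentiable with minimum value $f^*$, and $\Delta=f(w_0)-f^*$. We take $\Delta>0$, since otherwise $w_0$ is already optimal. Their two assumptions are as follows.

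**Assumption 1** (Smoothness). *The map $\nabla f$ and all the maps $\nabla f(\cdot\,;x)$ are $L$-Lipschitz, where $L>0$.*

**Assumption 2** (Average gradient error). *There are constants $\gamma\in[1,2]$, $C>0$ and $\Phi\ge0$ such that the iterates satisfy, for all integers $\tau\ge0$ and $k\ge1$,*

$$\Bigg\|\frac1k\sum_{t=\tau}^{\tau+k-1}\nabla f(w_\tau;x_t)-\nabla f(w_\tau)\Bigg\|^2\le\frac{C^2+\Phi^2\|\nabla f(w_\tau)\|^2}{k^\gamma}.$$

Our arguments are deterministic. For random examples, they apply on the event that Assumption 2 holds. Integrating $\nabla f$ along a segment gives the familiar bound

$$f(u+v)\le f(u)+\langle\nabla f(u),v\rangle+\tfrac L2\|v\|^2.\tag{2}$$

The following lemma describes a phase of $m$ steps. It measures the gradient and the sampling error against a common scale $H$, so the proof has only one bound to track.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Fix integers $\tau\ge0$ and $m\ge1$ with $\eta:=\alpha m\le\frac1{6L}$, and write $g=\nabla f(w_\tau)$. If*

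$$H\ge\|g\|\qquad\text{and}\qquad m^\gamma H^2\ge9\left(C^2+\Phi^2\|g\|^2\right),\tag{3}$$

*then $\|w_{\tau+m}-(w_\tau-\eta g)\|\le\eta H/2$, and*

$$f(w_{\tau+m})\le f(w_\tau)-\frac\eta2\left(\|g\|^2-\frac{H^2}4\right).\tag{4}$$

In units of $\eta H$, the example order contributes at most $\frac13$ to the accumulated error. As long as that error has stayed within $\frac12$, the motion of the iterates contributes at most $\frac16$. Hence the error never exceeds $\frac12$. Appendix A.1 gives the proof.

Each theorem comes from one choice of $H$. For the first, we take $H=\|g\|$.

**Theorem 1** (Non-convex case). *Let Assumptions 1 and 2 hold, let $\epsilon>0$, and set*

$$m=\left\lceil\left(\frac{4C}\epsilon+3\Phi\right)^{2/\gamma}\right\rceil,\qquad\alpha=\frac1{6Lm}.$$

*For every integer $K\ge16L\Delta/\epsilon^2$, running (1) for $T=Km$ steps gives $\min_{0\le t<T}\|\nabla f(w_t)\|^2\le\epsilon^2$.*

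Theorem 1 of Lu et al. (2022a) is the case $K=\lceil48L\Delta/\epsilon^2\rceil$. The dependence on $\epsilon$ ranges from $\epsilon^{-4}$ at $\gamma=1$ to $\epsilon^{-3}$ at $\gamma=2$.

For the second theorem, call $f$ *$\mu$-PL*, where $\mu>0$, if $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$ for all $w$. This class includes the $\mu$-strongly convex functions. Here we take $H^2=\|g\|^2+3\mu\epsilon^2$.

**Theorem 2** (PL case). *Let Assumptions 1 and 2 hold, let $f$ be $\mu$-PL, let $\epsilon>0$, and set*

$$\kappa=\frac L\mu,\qquad m=\left\lceil\left(\frac{8C^2}{\mu\epsilon^2}+9\Phi^2\right)^{1/\gamma}\right\rceil,\qquad\alpha=\frac1{6Lm}.$$

*For every nonnegative integer $K\ge8\kappa\log(2\Delta/\epsilon^2)$, running (1) for $T=Km$ steps gives $f(w_T)-f^*\le\epsilon^2$.*

Theorem 2 of Lu et al. (2022a) is the case $K=\lceil12\kappa\log(2\Delta/\epsilon^2)\rceil$, read as $K=0$ if this number is negative.

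Lemma 1 also contains their key lemma. Under their hypothesis $9\Phi^2\le m^\gamma$, the choice $H^2=\|g\|^2+9C^2m^{-\gamma}$ satisfies (3), and (4) becomes

$$f(w_{\tau+m})\le f(w_\tau)-\tfrac38\alpha m\|g\|^2+\tfrac98\alpha m^{1-\gamma}C^2.$$

Their version has $\frac14$ and $2$ in place of $\frac38$ and $\frac98$.

## 4 Comparison with Existing Proofs

Write a phase as $w_{\tau+m}=w_\tau-\eta g-e$. The proofs discussed here all turn a bound on $\|e\|$ into descent by means of (2). They differ in how they obtain that bound.

**Summed squared drift.** Lu et al. (2022a, Appendix A.3) proceed in four stages.

1. They split $\|e\|^2$ into two squares, and bound these using Assumption 2, Jensen's inequality and smoothness. This introduces the quantity $V=\sum_t\alpha\|w_t-w_\tau\|^2$.
2. They split each summand of $V$ into three squares, and apply the same three tools again.
3. They solve the resulting inequality, which has $V$ on both sides.
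4. They substitute the solution into the first stage, and absorb the multiples of $\|g\|^2$ into the descent term.

**Maximum drift.** The approach of Lu et al. (2022b) and Li et al. (2025) replaces $V$ by $D=\max_t\|w_t-w_\tau\|$, which can be estimated by the triangle inequality. We share its use of unsquared norms. It still needs two estimates, one for $e$ in terms of $D$ and one for $D$ in terms of itself. The second is then solved, squared and substituted into the first. These analyses also use the exact cancellation of the fixed-point errors over an epoch, so they would need adapting to cover Assumption 2.

**Direct induction.** We bound the partial sums of $e$ itself. There is no auxiliary drift quantity, no inequality to solve and substitute, and no use of Jensen's or Young's inequality. Assumption 2 and the smoothness of the examples each enter once, in display (5) below.

## 5 Conclusion

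The convergence theorems of Lu et al. (2022a) follow from one induction on the accumulated gradient error and one completed square. The rates in $\epsilon$ are theirs; the proof is shorter and its constants are smaller. It also explains their step size. The phase length is chosen so that, until the target accuracy is reached, the sampling error over a phase is at most a third of the gradient step. SGD then behaves like gradient descent with relative error $\frac12$.

## A Appendix

### A.1 Proof for Lemma 1

*Proof.* Shift time so that $\tau=0$, and define the accumulated error

$$e_k=\alpha\sum_{t=0}^{k-1}\big(\nabla f(w_t;x_t)-g\big),\qquad\text{so that}\qquad w_0-w_k=\alpha kg+e_k.$$

We show by induction that $\|e_k\|\le\eta H/2$ for $0\le k\le m$. We have $e_0=0$. If $1\le k\le m$ and the bound holds for all $t<k$, then

$$
\begin{aligned}
\|e_k\|&\le\alpha\Bigg\|\sum_{t=0}^{k-1}\big(\nabla f(w_0;x_t)-g\big)\Bigg\|+\alpha L\sum_{t=0}^{k-1}\|\alpha tg+e_t\|\\
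&\le\alpha k^{1-\gamma/2}m^{\gamma/2}\,\frac H3+\alpha L\left(\frac{\alpha m^2H}2+\frac{m\eta H}2\right)\\
&\le\frac{\eta H}3+\frac{\eta H}6=\frac{\eta H}2.
\end{aligned}\tag{5}
$$

The first line moves each example gradient from $w_t$ to $w_0$ by Assumption 1. The second applies Assumption 2 and (3) to the first sum, and $\|g\|\le H$ and the induction hypothesis to the other. The third uses $k\le m$, $\gamma\le2$ and $L\eta\le\frac16$. Taking $k=m$ gives the first claim.

Now let $v=w_m-w_0=-\eta g-e_m$. Applying (2) with $L\le1/\eta$ and completing the square,

$$f(w_m)-f(w_0)\le\langle g,v\rangle+\frac{\|v\|^2}{2\eta}=\frac{\|e_m\|^2-\eta^2\|g\|^2}{2\eta}\le-\frac\eta2\left(\|g\|^2-\frac{H^2}4\right).\qquad\square$$

### A.2 Convergence Analysis: Constant Step Size

In both proofs, $\eta=\frac1{6L}$, the phases start at $\tau=0,m,\dots,(K-1)m$, and $g=\nabla f(w_\tau)$.

#### A.2.1 Non-convex case

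*Proof of Theorem 1.* Suppose that $\|g\|>\epsilon$ at the start of every phase. Then $m^{\gamma/2}\|g\|\ge4C+3\Phi\|g\|$, so $H=\|g\|$ satisfies (3). By (4), each phase lowers $f$ by at least

$$\frac{\|g\|^2}{16L}>\frac{\epsilon^2}{16L}.$$

The $K$ phases together lower $f$ by more than $\Delta$, which is impossible. $\square$

#### A.2.2 PL case

*Proof of Theorem 2.* Take $H^2=\|g\|^2+3\mu\epsilon^2$. Then $m^\gamma H^2\ge24C^2+9\Phi^2\|g\|^2$, so (3) holds. Put $r_t=f(w_t)-f^*-\epsilon^2/2$. By (4) and the PL condition,

$$r_{\tau+m}\le r_\tau-\frac{\|g\|^2-\mu\epsilon^2}{16L}\le\left(1-\frac1{8\kappa}\right)r_\tau.$$

The factor is positive because $\kappa\ge1$. Indeed, $2\mu\Delta\le\|\nabla f(w_0)\|^2\le2L\Delta$, where the upper bound follows from (2) with $u=w_0$ and $v=-\nabla f(w_0)/L$. Iterating from $r_0\le\Delta$ gives

$$r_T\le\Delta\exp\left(-\frac K{8\kappa}\right)\le\frac{\epsilon^2}2,$$

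and hence $f(w_T)-f^*\le\epsilon^2$. $\square$

### A.3 Extension to Nonincreasing Step Sizes

Theorems 1 and 2 are now proved. The appendix of Lu et al. (2022a) also allows the step size in their key lemma to decrease within a phase. For completeness, we check that the same induction covers this version.

**Lemma 2.** *Let Assumptions 1 and 2 hold for SGD with positive nonincreasing step sizes $\alpha_t$. Write $g=\nabla f(w_\tau)$ and $\eta=\sum_{t=\tau}^{\tau+m-1}\alpha_t$. If $3\alpha_\tau m^{1-\gamma/2}\Phi\le\eta\le\frac1{6L}$, then*

$$f(w_{\tau+m})\le f(w_\tau)-\frac{3\eta}8\|g\|^2+\frac9{8\eta}\alpha_\tau^2m^{2-\gamma}C^2.$$

*Proof.* Take $\tau=0$ and $H^2=\|g\|^2+9\alpha_0^2m^{2-\gamma}C^2/\eta^2$. By Assumption 2, the sums $S_j=\sum_{t<j}(\nabla f(w_0;x_t)-g)$ satisfy $\alpha_0\|S_j\|\le\eta H/3$ for $j\le m$. For $1\le k\le m$, summation by parts, used as in Lu et al. (2022a), gives

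$$\sum_{t<k}\alpha_t\big(\nabla f(w_0;x_t)-g\big)=\alpha_{k-1}S_k+\sum_{j=1}^{k-1}(\alpha_{j-1}-\alpha_j)S_j.$$

The coefficients are nonnegative and sum to $\alpha_0$, so this vector has norm at most $\eta H/3$.

Set $\eta_k=\sum_{t<k}\alpha_t$ and $e_k=\sum_{t<k}\alpha_t(\nabla f(w_t;x_t)-g)$, so that $w_0-w_k=\eta_kg+e_k$. Since $\sum_{t<m}\alpha_t\eta_t\le\eta^2/2$, the induction step (5) becomes

$$\|e_k\|\le\frac{\eta H}3+L\sum_{t<k}\alpha_t\left(\eta_tH+\frac{\eta H}2\right)\le\frac{\eta H}3+L\eta^2H\le\frac{\eta H}2.$$

The last display of Appendix A.1 again gives (4), and substituting the value of $H^2$ proves the claim. $\square$
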